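# A Direct Proof of the Gap Function Property in Conjugate Duality for the Vector Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Altangerel, Boţ and Wanka used vector duality to show that, under a stability hypothesis, their Fenchel map is a gap function for the finite-dimensional vector variational inequality. We derive this theorem from one algebraic identity, without duality and with no hypothesis on the data. For their three related maps we give necessary and sufficient conditions for the gap function property, all of which hold for affine constraints. Two examples show that the hypotheses printed in their preprint for these related maps do not suffice when taken literally.

**Key words:** vector variational inequality, gap function, conjugate duality, maximal point, proper solution

**AMS subject classification:** 49N15, 58E35, 90C29

## 1 Introduction

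The vector variational inequality goes back to Giannessi [6]. Chen, Goh and Yang [4] attached to it a set-valued version of Auslender's gap function [3]. Altangerel, Boţ and Wanka, who had built gap functions for scalar inequalities from dual problems in [2], carried that construction over to the vector case in [1]. Their tool was the conjugate duality of Tanino and Sawaragi (see [11] and [12]).

The central result of [1] is Theorem 5.1. It says that the Fenchel map $\gamma_F$ is a gap function if a certain family of vector optimization problems is stable. Its proof, the only one known to us, passes through a formula for the conjugate of a perturbation function and through weak and strong duality [1, Propositions 3.8–3.10]. The duality statements rest in turn on the general theory in [11].

Here we prove the theorem from the definition of a maximal point alone, and the stability hypothesis disappears. The value $\gamma_F(x)$ collects the maximal points of a family of sets. We observe that this family has a smallest member, namely the set used in [4], and that this member contains the origin. Two ingredients are borrowed: the test for maximality of the origin underlies the gap function of [4], and the dual variable that gives the smallest member occurs in the proof of [1, Proposition 3.2].

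The two companion theorems of [1] cannot be proved as printed, so we replace them by exact criteria. Theorem 5.2 needs an additional assumption, such as external stability of the value sets, if stability is understood literally as in [1, Definition 2.4]. Theorem 5.3 fails for the unit disc. All numbering and all comments refer to the preprint version of [1]; we have not compared these statements with the journal version.

Section 2 fixes the notation. Section 3 contains the proof of the main theorem, followed by the Lagrange and Fenchel-Lagrange cases. In Section 4 we turn to vector dual variables and to affine constraints.

## 2 Mathematical preliminaries

Vectors are compared componentwise, and $P:=\mathbb{R}^p_+\setminus\{0\}$. For $Z\subseteq\mathbb{R}^p$ put

$$\max Z:=\{z\in Z \mid Z\cap(z+P)=\varnothing\},\qquad \min Z:=-\max(-Z).$$

Let $K\subseteq\mathbb{R}^n$ and $F:\mathbb{R}^n\to\mathbb{R}^{n\times p}$ be arbitrary. A point $x\in K$ solves the vector variational inequality if

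$$(VVI)\qquad F(x)^T(x-y)\notin P,\quad \forall y\in K.$$

Whenever $x\in K$ is fixed, we abbreviate

$$A:=F(x)^T,\qquad S:=\{A(x-y)\mid y\in K\}.$$

Thus $0\in S$, and $x$ is a solution exactly when $S\cap P=\varnothing$.

**Definition 2.1** *(cf. [1] and [4]) We call $\gamma:K\rightrightarrows\mathbb{R}^p$ a gap function for $(VVI)$ if, for every $x\in K$,*

*(i) $0\in\gamma(x)$ if and only if $x$ solves $(VVI)$;*

*(ii) $\gamma(x)\cap(-P)=\varnothing$.*

The next notions are not used in the proof of the main theorem. They are needed to discuss the hypotheses of [1].

**Definition 2.2** *(cf. [1] and [11])*

*(i) The set $\min Z$ is externally stable if $Z\subseteq\min Z+\mathbb{R}^p_+$.*

*(ii) Let $\Psi:\mathbb{R}^k\rightrightarrows\mathbb{R}^p$ and $z\in\Psi(0)$. A matrix $U\in\mathbb{R}^{p\times k}$ is a subgradient of $\Psi$ at $(0;z)$ if*
$$z\in\min\bigcup_{u\in\mathbb{R}^k}[\Psi(u)-Uu].$$
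*The map $\Psi$ is subdifferentiable at $0$ if every $z\in\Psi(0)$ admits such a matrix.*

In [1, Definition 2.4], a perturbed problem is called *stable* when its value map is subdifferentiable at $0$.

## 3 Gap functions with matrix variables

**Fenchel duality.** The map defined in [1, Section 5.1] is

$$\gamma_F(x):=\bigcup_{T\in\mathbb{R}^{p\times n}}\max Z_T,\qquad Z_T:=\{(T-A)w+Ax-Ty\mid w\in\mathbb{R}^n,\ y\in K\}.$$

**Theorem 3.1** *For every $K\subseteq\mathbb{R}^n$ and every $F:\mathbb{R}^n\to\mathbb{R}^{n\times p}$, the map $\gamma_F$ is a gap function for $(VVI)$.*

**Proof:** Fix $x\in K$. The identity

$$(T-A)w+Ax-Ty=A(x-y)+(T-A)(w-y) \tag{3.1}$$

shows that $0\in S\subseteq Z_T$ for every $T$ (take $w=y$), and that $Z_A=S$.

(i) Since $0\in Z_T$, we have $0\in\max Z_T$ if and only if $Z_T\cap P=\varnothing$. As $S$ is the smallest of the sets $Z_T$, this happens for some $T$ if and only if $S\cap P=\varnothing$, that is, if and only if $x$ solves $(VVI)$.

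(ii) If $\xi\in-P$, then $0\in Z_T\cap(\xi+P)$, so $\xi\notin\max Z_T$ for every $T$. □

**Remark 3.1** The hypothesis of [1, Theorem 5.1] is in fact always satisfied. The value map concerned is

$$\Psi_2(v)=\min\{A(y+v-x)\mid y\in K\}=Av+\Psi_2(0).$$

Hence $\bigcup_v[\Psi_2(v)-Av]=\Psi_2(0)$, and every point of this set is minimal in it. So $A$ is a subgradient at $(0;z)$ for all $z\in\Psi_2(0)$. In particular, external stability can be dropped from [1, Proposition 5.1].

**Lagrange and Fenchel-Lagrange duality.** For the rest of this section let $K=\{y\in\mathbb{R}^n\mid g(y)\le0\}$, where $g:\mathbb{R}^n\to\mathbb{R}^m$ is arbitrary. With $T\in\mathbb{R}^{p\times n}$ and $\Lambda\in\mathbb{R}^{p\times m}$, the corresponding maps of [1] are

$$\gamma_L(x):=\bigcup_{\Lambda}\max Z^L_\Lambda,\qquad \gamma_{FL}(x):=\bigcup_{T,\Lambda}\max Z^{FL}_{T,\Lambda},$$

where

$$\begin{aligned}
Z^L_\Lambda&:=\{\Lambda q+Ax+\Lambda g(y)-Ay\mid q\in\mathbb{R}^m_+,\ y\in\mathbb{R}^n\},\\
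Z^{FL}_{T,\Lambda}&:=\{\Lambda q+Ax+(T-A)w+\Lambda g(y)-Ty\mid q\in\mathbb{R}^m_+,\ w,y\in\mathbb{R}^n\}.
\end{aligned}$$

We call $\Lambda$ a *multiplier at* $x\in K$ if

$$A(x-y)+\Lambda u\notin P\quad\text{for all } y\in\mathbb{R}^n,\ u\in\mathbb{R}^m\text{ with } g(y)\le u. \tag{3.2}$$

**Theorem 3.2** *Let $\gamma$ be $\gamma_L$ or $\gamma_{FL}$, and let $x\in K$.*

*(i) One has $0\in\gamma(x)$ if and only if there is a multiplier at $x$. In that case $x$ solves $(VVI)$.*

*(ii) One has $\gamma(x)\cap(-P)=\varnothing$.*

*Hence $\gamma$ is a gap function if and only if there is a multiplier at every solution of $(VVI)$.*

**Proof:** The substitution $u=g(y)+q$ and the identity (3.1) give

$$Z^L_\Lambda=\{A(x-y)+\Lambda u\mid g(y)\le u\},\qquad Z^{FL}_{T,\Lambda}=Z^L_\Lambda+(T-A)\mathbb{R}^n.$$

Taking $u=0$ for the first inclusion, we get $0\in S\subseteq Z^L_\Lambda\subseteq Z^{FL}_{T,\Lambda}$. The last inclusion is an equality for $T=A$.

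(i) For either map, it follows that $0\in\gamma(x)$ if and only if $Z^L_\Lambda\cap P=\varnothing$ for some $\Lambda$. This is (3.2), and it implies $S\cap P=\varnothing$.

(ii) All the sets contain $0$, so none has a maximal point in $-P$. □

The argument indicated for [1, Theorem 5.2] uses stability only to obtain $0\in\gamma(x)$ at a solution, that is, to obtain a multiplier. We now give that step directly, with an assumption that makes it valid. For fixed $x\in K$ the value maps are

$$\Psi_1(u)=\min\{A(y-x)\mid g(y)\le u\},\qquad \Psi_3(v,u)=Av+\Psi_1(u).$$

We give them the value $\varnothing$ when no $y$ is feasible. Using the formal value $+\infty$ instead would not affect their subgradients at the origin.

**Corollary 3.1** *Suppose that, for every solution $x$ of $(VVI)$, all the sets $\Psi_1(u)$ are externally stable and $\Psi_1$ or $\Psi_3$ is subdifferentiable at $0$. Then $\gamma_L$ and $\gamma_{FL}$ are gap functions.*

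**Proof:** Let $x$ be a solution, so that $0\in\Psi_1(0)=\Psi_3(0,0)$. Take a subgradient $\Lambda$ of $\Psi_1$, or $(T,\Lambda)$ of $\Psi_3$, at $(0;0)$. In both cases (put $v=0$ in the second),

$$\Lambda u-z\notin P,\quad\forall u\in\mathbb{R}^m,\ \forall z\in\Psi_1(u).$$

If $g(y)\le u$, external stability provides $z\in\Psi_1(u)$ with $z\le A(y-x)$. Then $A(x-y)+\Lambda u\le\Lambda u-z$. Since $P+\mathbb{R}^p_+\subseteq P$, the left-hand side is not in $P$. Thus $\Lambda$ is a multiplier, and Theorem 3.2 applies. □

External stability cannot simply be omitted, even for convex $g$.

**Example 3.1** Let $n=2$, $m=p=1$, $F\equiv(0,1)^T$ and $g(y)=\sqrt{y_1^2+y_2^2}-y_1$. Then $K=\mathbb{R}_+\times\{0\}$, and every $x\in K$ is a solution.

For $u<0$ the set $\{y\mid g(y)\le u\}$ is empty. For $u>0$ the function $A(y-x)=y_2$ takes all real values on this set, because $g(y)\to0$ as $y_1\to+\infty$ with $y_2$ fixed. Therefore $\Psi_1(0)=\{0\}$ and $\Psi_1(u)=\varnothing$ for $u\ne0$. It follows that $0$ is a subgradient of $\Psi_1$, and $(A,0)$ is a subgradient of $\Psi_3$, at $(0;0)$. Both perturbed problems are thus stable in the sense of [1, Definition 2.4].

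However, any fixed $u>0$ shows that $Z^L_\Lambda=Z^{FL}_{T,\Lambda}=\mathbb{R}$ for all $T$ and $\Lambda$. So $\gamma_L(x)=\gamma_{FL}(x)=\varnothing$, and neither map is a gap function.

## 4 Special cases

**Vector variables.** Let $K$ again be arbitrary. Put $e:=(1,\dots,1)^T\in\mathbb{R}^p$ and $\Delta:=\{\mu\in\operatorname{int}\mathbb{R}^p_+\mid\mu^Te=1\}$. In [1, Section 5.2] the dual variable is a vector $t$ taken from

$$N(x):=\{t\in\mathbb{R}^n\mid (F(x)-te^T)\mu=0\text{ for some }\mu\in\operatorname{int}\mathbb{R}^p_+\}=\{F(x)\mu\mid\mu\in\Delta\},$$

and the map considered is

$$\widetilde\gamma_F(x):=Ax+\bigcup_{t\in N(x)}\Big[\{(et^T-A)w\mid w\in\mathbb{R}^n\}-\big(\min_{y\in K}t^Ty\big)e\Big].$$

As in [1, Proposition 4.3], a vector $t$ contributes nothing if the scalar minimum is not attained.

A point $x\in K$ is called a *proper solution* if it minimizes $y\mapsto\mu^TAy$ over $K$ for some $\mu\in\Delta$ (see [7] and [9]). Such a point solves $(VVI)$, because $z\mapsto\mu^Tz$ is nonpositive on $S$ and positive on $P$.

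**Theorem 4.1** *Let $x\in K$.*

*(i) One has $0\in\widetilde\gamma_F(x)$ if and only if $x$ is a proper solution.*

*(ii) One has $\widetilde\gamma_F(x)\cap(-P)=\varnothing$.*

*Hence $\widetilde\gamma_F$ is a gap function if and only if every solution of $(VVI)$ is proper.*

**Proof:** The elements of $\widetilde\gamma_F(x)$ are the vectors

$$\xi=A(x-w)+\big(t^T(w-\bar y)\big)e,$$

where $w\in\mathbb{R}^n$, $t^T=\mu^TA$ with $\mu\in\Delta$, and $\bar y$ minimizes $t^Ty$ over $K$. Each of them satisfies

$$\mu^T\xi=t^T(x-\bar y)\ge0. \tag{4.1}$$

(i) If $\xi=0$, then (4.1) shows that $x$ is also a minimizer, so $x$ is proper. Conversely, if $x$ is proper with weight $\mu$, the choice $w=\bar y=x$ gives $\xi=0$.

(ii) This follows from (4.1), since $z\mapsto\mu^Tz$ is negative on $-P$. □

Theorem 5.3 of [1] asserts that $\widetilde\gamma_F$ is a gap function whenever $\min\{F(x)^Ty\mid y\in K\}$ is externally stable for all $x\in K$. The familiar difference between efficiency and proper efficiency (cf. [5]) yields a counterexample.

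**Example 4.1** Let $n=p=2$, let $F$ be the constant identity matrix, and let $K$ be the closed Euclidean unit disc. For $y\in K$, a minimizer of $z_1+z_2$ over the compact set $\{z\in K\mid z\le y\}$ lies in $\min K$. So $\min K$ is externally stable.

The point $x=(-1,0)^T$ is a solution, since $y\in K$ and $y\le x$ force $y=x$. For $\mu\in\Delta$, the only minimizer of $\mu^Ty$ over $K$ is $-\mu/\|\mu\|$, whose second coordinate is negative. Hence $x$ is not proper, and $0\notin\widetilde\gamma_F(x)$.

**Remark 4.1** The proof of [1, Theorem 5.3] obtains a matrix subgradient from Proposition 5.1 of that paper. It then applies Proposition 4.4(i), which requires a subgradient with equal rows. This is the step that fails.

**Affine constraints.** For polyhedral $K$, every solution is known to be proper (see [10], and [8] for linear vector optimization). We include the standard argument because it also produces a multiplier. It uses the Farkas lemma: if $c^Td\ge0$ for all $d$ with $Dd\le0$, then $c^T+\eta^TD=0$ for some $\eta\ge0$.

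**Corollary 4.1** *Let $K=\{y\in\mathbb{R}^n\mid g(y)\le0\}$ with $g(y)=By-b$, where $B\in\mathbb{R}^{m\times n}$ and $b\in\mathbb{R}^m$. Then $\gamma_L$, $\gamma_{FL}$ and $\widetilde\gamma_F$ are gap functions for every $F$.*

**Proof:** Let $x$ be a solution, and let $B_I$ consist of the rows of $B$ that are active at $x$. Suppose that $Ad\le0$ and $B_Id\le0$. Then $x+\varepsilon d\in K$ for small $\varepsilon>0$, so $-Ad\notin P$. Thus $Ad=0$, and in particular $e^TAd\ge0$.

The Farkas lemma now gives $\nu\ge0$ and $\lambda\ge0$ with

$$(e+\nu)^TA+\lambda^TB=0,\qquad\lambda^Tg(x)=0.$$

Divide $e+\nu$ and $\lambda$ by $(e+\nu)^Te$, and call the results $\mu$ and $\lambda$. Then $\mu\in\Delta$ and

$$\mu^TA(x-y)=\lambda^TB(y-x)=\lambda^Tg(y),\quad\forall y\in\mathbb{R}^n.$$

The right-hand side is nonpositive on $K$, so $x$ is proper. Moreover, for $\Lambda:=-e\lambda^T$ and $g(y)\le u$ we have

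$$\mu^T\big(A(x-y)+\Lambda u\big)=\lambda^T(g(y)-u)\le0,$$

so $\Lambda$ is a multiplier at $x$. Theorems 3.2 and 4.1 complete the proof. □

## References

[1] Altangerel, L.; Boţ, R.I.; Wanka, G., *Conjugate duality in vector optimization and some applications to the vector variational inequality,* Preprint 2006-4, Fakultät für Mathematik, Technische Universität Chemnitz, 2006. Journal version: Journal of Mathematical Analysis and Applications 329, 1010-1035, 2007.

[2] Altangerel, L.; Boţ, R.I.; Wanka, G., *On the construction of gap functions for variational inequalities via conjugate duality,* Asia-Pacific Journal of Operational Research 24, 2007.

[3] Auslender, A., *Optimisation: Méthodes numériques,* Masson, Paris, 1976.

[4] Chen, G.Y.; Goh, C.J.; Yang, X.Q., *On gap functions for vector variational inequalities,* in: Giannessi, F. (ed.), Vector variational inequalities and vector equilibria, Kluwer, 55-72, 2000.

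[5] Geoffrion, A.M., *Proper efficiency and the theory of vector maximization,* Journal of Mathematical Analysis and Applications 22, 618-630, 1968.

[6] Giannessi, F., *Theorems of alternative, quadratic programs and complementarity problems,* in: Variational inequalities and complementarity problems, Wiley, 151-186, 1980.

[7] Hieu, V.T., *Disconnectedness and unboundedness of the solution sets of monotone vector variational inequalities,* arXiv:1804.01078, 2018.

[8] Isermann, H., *Proper efficiency and the linear vector maximum problem,* Operations Research 22, 189-191, 1974.

[9] Lee, G.M.; Kim, D.S.; Lee, B.S.; Yen, N.D., *Vector variational inequality as a tool for studying vector optimization problems,* Nonlinear Analysis 34, 745-765, 1998.

[10] Lee, G.M.; Yen, N.D., *A result on vector variational inequalities with polyhedral constraint sets,* Journal of Optimization Theory and Applications 109, 193-197, 2001.

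[11] Sawaragi, Y.; Nakayama, H.; Tanino, T., *Theory of multiobjective optimization,* Academic Press, Orlando, 1985.

[12] Tanino, T.; Sawaragi, Y., *Conjugate maps and duality in multiobjective optimization,* Journal of Optimization Theory and Applications 31, 473-499, 1980.
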